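# Accurate cluster graphs are NP-hard to find for Brownian motion on phylogenetic networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Loopy belief propagation approximates the log-likelihood of a trait on a phylogenetic network by the factored energy of a cluster graph. Teo and Ané studied how to choose the maximum cluster size $k$, and asked whether their construction, join-graph structuring, can be improved. We give two worst-case answers in terms of the error at calibration, for univariate Brownian motion on binary tree-child networks with $n$ leaves. First, there are networks on which a cluster graph with $k=3$ has inverse-polynomial error, while join-graph structuring has error $\Omega(n/\log^2 n)$ unless $k=\Omega(n/\log^2 n)$. Second, unless P = NP, every polynomial-time construction suffers a similar failure. For each $\varepsilon\in(0,1)$ there are constants $k_0$ and $\delta>0$ such that it is NP-hard to tell whether some cluster graph with $k\le k_0$ has error at most $n^{-1/\varepsilon}$, or every cluster graph with $k\le\delta n$ has error at least $n^{1-\varepsilon}$. This gap in $k$ is optimal up to a constant factor. Every cluster graph of our networks can be calibrated.

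**Index Terms:** belief propagation, cluster graph, factored energy, tree-child network, hardness of approximation, topological overlap

## I. Motivation

Loopy belief propagation (LBP) requires the user to supply a cluster graph. Teo and Ané [1], building on [2], examined this choice for Gaussian trait models. They generated cluster graphs by join-graph structuring [3], compared the factored energy with the log-likelihood as the maximum cluster size $k$ varied, and proposed a rule for choosing $k$. They also pointed out that the construction produces many sepsets of size one, and asked for better constructions at a given $k$ [1, Sec. V-D]. That question was raised with calibration in mind. We study it for accuracy, the quantity that their choice of $k$ trades against runtime.

Existing constructions of cluster graphs and region graphs rely on heuristics or on structural criteria [3]–[5]. More is known about clique trees. Their smallest possible cluster size $k^*$ is NP-hard to compute [6], or to approximate within any constant factor [7]. However, an optimal clique tree can be found in linear time when $k^*$ is bounded [8], and $k^*$ can always be approximated within a factor $O(\sqrt{\log k^*})$ [9]. Fitting the best model of bounded treewidth to data is also NP-hard [10], but that result does not concern LBP.

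We show that accurate loopy cluster graphs are far harder to find than clique trees. Even when clusters of bounded size suffice, it is NP-hard to get any useful accuracy from clusters holding a small constant fraction of the network. We also show, with no complexity assumption, that small sepsets can cost nearly as much. We know of no earlier gap of either kind.

## II. Background

### A. Trait evolution on phylogenetic networks

A rooted phylogenetic network is *binary* if each internal node either has at most one parent and two children, or is a *hybrid* with two parents and one child. Leaves have one parent. The network is *tree-child* if each internal node has a non-hybrid child. A binary tree-child network with $n$ leaves has fewer than $4n$ nodes [11].

We use univariate Brownian motion with a fixed root state, observed leaves, and the weighted-average rule at hybrids. All inheritance weights are $1/2$. We set the variance rate to 1, since the error studied below does not depend on it [1, Thm. 1]. A node $v$ below a tree edge $uv$ of length $\ell$ has factor $\phi_v=\mathcal N(x_v;x_u,\ell)$. A hybrid $h$ with unit-length edges from $u$ and $v$ has factor $\phi_h=\mathcal N(x_h;(x_u+x_v)/2,\,1/2)$.

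### B. Calibration and the factored energy

**Definition 2.1** (Cluster graph [1, Def. 2.5]). A *cluster graph* is a finite graph $\mathcal U$ whose vertices carry non-empty sets of nodes $\mathcal C_i$, the *clusters*, and whose edges carry non-empty *sepsets* $\mathcal S_{ij}\subseteq\mathcal C_i\cap\mathcal C_j$, such that:

1. each factor is assigned to one cluster that contains its scope;
2. for each node $v$, the clusters and edges that contain $v$ form a tree $T_v$.

We write $k$ for the maximum cluster size.

Substitute the root state and the data into the factors, and let $\psi_i$ be the product of the factors assigned to cluster $i$. The beliefs maintained by LBP have the form
$$
\beta_i\propto\psi_i\prod_{j\sim i}m_{j\to i},\qquad \beta_{ij}\propto m_{i\to j}\,m_{j\to i},\tag{1}
$$
where each $m_{i\to j}$ is a log-quadratic function on $\mathcal S_{ij}$. Belief updates preserve this form. So does a regularization that multiplies a cluster belief and an incident edge belief by the same log-quadratic function.

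**Definition 2.2** (Calibration and error). A *calibration* is a family of Gaussian densities of the form (1) in which each $\beta_{ij}$ is a marginal of both $\beta_i$ and $\beta_j$. With $\operatorname{Ent}$ denoting entropy, its *factored energy* is
$$
\mathrm{FE}=\sum_i \mathrm E_{\beta_i}(\log\psi_i)+\sum_i\operatorname{Ent}(\beta_i)-\sum_{ij}\operatorname{Ent}(\beta_{ij}).
$$
Its *error* is $\operatorname{err}(\mathcal U)=|\mathrm{LL}-\mathrm{FE}|$, where $\mathrm{LL}$ is the log-likelihood.

The relative deviation used in [1] is this error divided by $|\mathrm{LL}|$, so the two measures rank cluster graphs in the same order.

### C. Join-graph structuring

**Definition 2.3** (Thin cluster graph). A cluster graph is *$s$-thin* if each of its cycles has a sepset of size at most $s$.

Join-graph structuring [3] processes the variables in order and splits the bucket of each variable into mini-buckets, which become the clusters. Each mini-bucket sends at most one edge to a later bucket, so these edges form a forest. The remaining edges join mini-buckets of the same bucket and carry a single variable. The output is therefore 1-thin, whatever ordering and splitting rule are used.

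## III. Methods

We first describe networks on which the error is a sum of positive terms. We then give one tool for making this sum small, and two for showing that it cannot be made small.

### A. From a graph to a network

Let $G$ be a simple bipartite graph with a proper edge coloring by $\Delta$ colors. Let $L\ge1$ be an integer and let $\tau\ge1$. A *comb with $q$ slots* is a directed path of $2q+1$ nodes, whose even-numbered nodes are its *slots*.

**Definition 3.1** (The network $N(G,L,\tau)$).

1. For each vertex of $G$, take a directed path of $L$ nodes, its *stalk*, followed by a comb with $\Delta$ slots.
2. For each side of $G$, take a comb, its *backbone*, with one slot per vertex on that side. Make that slot the parent of the vertex's stalk. Make the root the parent of both backbones.
3. For each edge $xy$ of color $i$, add a hybrid with one leaf child. Its parents are the $i$th slots of the combs of $x$ and $y$.
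4. Call the nodes from steps 1 and 2, other than the root, *path nodes*. Attach leaves to them until each has two children.

The pendant edges from step 4 have length $1/\tau$. All other edges have length 1.

This network is binary and tree-child. For bounded $\Delta$ it has $n=\Theta(L|V(G)|)$ leaves. A path node is *anchored* if it has a leaf child. Only slots can be unanchored, so there are at most $2n$ path nodes.

Let $H$ be the following weighted graph on the path nodes. Tree edges have weight $c_{uv}=1$, and the two parents of each hybrid are joined by an edge of weight $c_{uv}=1/6$. Let $H_0$ be the subgraph induced by the combs from step 1. Contracting these combs turns $H_0$ into $G$.

Let $a_v$ be $\tau$ times the number of leaf children of $v$, plus 1 if $v$ is a child of the root. Put
$$
D_v=a_v+\sum_u c_{uv},\qquad R_{vu}=\frac{c_{uv}}{D_v},\qquad \theta=\frac2{2+\tau}\le\frac23 .
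$$
All row sums of $R$ are at most 1. An anchored node has at most two neighbors in $H$, so its row sum is at most $\theta$. An unanchored node has $D_v\le3$ and two anchored neighbors along its comb. Also $D_v\le3\tau$ for every $v$. It follows that
$$
\|R^2\|_\infty\le\frac79,\qquad R_{vu}\ge\frac1{18\tau}\ge\frac\theta{36}\ge\theta^{10}\quad\text{for each edge }uv\text{ of }H.\tag{2}
$$

### B. The error as a sum over lost walks

A cluster graph $\mathcal U$ for $N(G,L,\tau)$ defines a continuous map $f:H\to\mathcal U$. Send $v$ to the cluster that holds $\phi_v$. An edge $uv$ of $H$ comes from one factor, held by some cluster $i$. Send this edge to the path in $T_u$ from $f(u)$ to $i$, followed by the path in $T_v$ from $i$ to $f(v)$.

A closed walk in a graph is *trivial* if it is null-homotopic, that is, if canceling backtracks reduces it to a point.

**Definition 3.2** (Lost walk). A closed walk $w=(w_0,\dots,w_{|w|})$ in $H$, with $w_{|w|}=w_0$, is *lost* if $f(w)$ is nontrivial. Its weight is $r(w)=\prod_{j=1}^{|w|}R_{w_{j-1}w_j}$.

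**Proposition 1.** *Every cluster graph for $N(G,L,\tau)$ has exactly one calibration. Synchronous LBP converges to it from the initial messages $\exp(-\|x\|^2/2)$. For all data,*
$$
\mathrm{LL}-\mathrm{FE}=\frac12\sum_{w\text{ lost}}\frac{r(w)}{|w|}.\tag{3}
$$

*Proof.* See Appendix A. ∎

For ordinary pairwise belief propagation, (3) is the orbit-product formula of Johnson, Chernyak and Chertkov [12]. Our extension to cluster graphs uses computation trees [13] and walk-sums [14]. The view of a decomposition along a graph as a tree decomposition of a covering graph appears in [15].

Each cycle of $G$ corresponds to a cycle of $H_0$, and we call the former lost if the latter is. Let $\Lambda=\sum_{w\text{ lost}}r(w)$, so that $\operatorname{err}(\mathcal U)\le\Lambda/2$.

**Lemma 1.**

1. *If every lost walk visits more than $g$ distinct nodes, then $\Lambda\le18n\theta^{g/5}$.*
2. *If $q$ of the 4-cycles of $G$ are lost, then $\operatorname{err}(\mathcal U)\ge q\,\theta^{80\Delta}$.*

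*Proof.* See Appendix B. ∎

### C. Building cluster graphs from blocks

**Lemma 2.** *Partition the nodes of $H_0$ into blocks of size at most $b$, and form the simple quotient graph on the blocks. Let $g\le L$. Suppose that every connected subgraph of $H_0$ with at most $g$ nodes has a tree as its image in this quotient. Then there is a cluster graph with $k\le\max(3,2b)$ for which every lost walk visits more than $g$ distinct nodes.*

*Proof.* See Appendix B. ∎

### D. Forcing large clusters

Map each vertex of $G$ to the first node of its comb, and each edge to the corresponding path in $H_0$. Composing with $f$ gives a map $F:G\to\mathcal U$. A cycle of $G$ is lost exactly when its image under $F$ is nontrivial.

The image of a walk lies in the union of the trees $T_v$, where $v$ ranges over the combs of its vertices. This gives a way to count variables.

> **(∗)** Suppose that the images of $q$ closed walks of $G$ share a point of $\mathcal U$, and that each vertex of $G$ lies on at most $b$ of these walks. Then the cluster or sepset at that point has size at least $q/b$.

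Our first source of shared points is algebraic. A nontrivial closed walk in a graph is freely homotopic to a cyclically non-backtracking one, which is unique up to rotation. We call its edge set the *core*. The core contains a cycle and is contained in the original walk. The fundamental group of a graph is free, and commuting elements of a free group are powers of a common element [16]. Hence:

> **(∗∗)** Two nontrivial closed walks have the same core if they are freely homotopic, or if they have a common base point and commute in the fundamental group.

Our second source is Gromov's topological overlap property [17]. Complexes of bounded degree with this property were found by Kaufman, Kazhdan and Lubotzky [18]. We use the following form, which is [19, Cor. 1.12] applied to the explicit Ramanujan complexes of [20].

**Overlap theorem.** *There are constants $\omega>0$ and $d_0$ such that, given $M_0$, one can construct in time polynomial in $M_0$ a pure two-dimensional simplicial complex $Z$ with $M\ge M_0$ triangles and the following properties. Each vertex lies in at most $d_0$ triangles. For every continuous map $Z\to\mathbb R^2$, some point lies in the images of at least $\omega M$ triangles.*

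We write $Z^{(1)}$ for the graph underlying $Z$, and $\partial t$ for the boundary of a triangle $t$.

**Lemma 3.** *Let $F$ map $Z^{(1)}$ continuously into a finite graph. If $F(\partial t)$ is trivial for all but at most $\omega M/2$ triangles, then some point lies on $F(\partial t)$ for at least $\omega M/4$ triangles.*

*Proof.* See Appendix B. ∎

## IV. Results

Both theorems concern the model of Section II-A, on binary tree-child networks with $n$ leaves and inheritance weights $1/2$. All networks constructed are of the form $N(G,L,\tau)$, so the error of every cluster graph is well defined and independent of the data.

### A. Accuracy versus sepset size

**Theorem 1.** *For every integer $s\ge1$ and every $a>0$, there are $\delta>0$ and arbitrarily large networks with unit edge lengths on which:*

1. *some cluster graph with $k=s+2$ has error at most $n^{-a}$;*
2. *every $s$-thin cluster graph with $k\le\delta n/\log^2n$ has error at least $\delta n/\log^2n$.*

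*Proof.* See Appendix C. ∎

For $s=1$, part 2 applies to join-graph structuring, while part 1 uses the smallest clusters that can hold the factor of a hybrid.

The size $s+2$ cannot be reduced, because every cluster graph with $k\le s+1$ is $s$-thin. Indeed, a cycle whose sepsets all had size $s+1$ would carry the same nodes all the way around, contrary to Definition 2.1.

### B. Accuracy versus construction time

**Theorem 2.**

1. *For every $\varepsilon\in(0,1)$ there are constants $k_0$ and $\delta>0$ such that, for networks with edge lengths in $[n^{-\varepsilon},1]$, it is NP-hard to distinguish these cases:*
   - *(yes) some cluster graph with $k\le k_0$ has error at most $n^{-1/\varepsilon}$;*
   - *(no) every cluster graph with $k\le\delta n$ has error at least $n^{1-\varepsilon}$.*
2. *For every $a>0$ there are constants $k_0$ and $\delta>0$ such that, for networks with unit edge lengths, it is NP-hard to distinguish these cases:*
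   - *(yes) some cluster graph with $k\le k_0\log^2n$ has error at most $n^{-a}$;*
   - *(no) every cluster graph with $k\le\delta n/\log^3n$ has error at least $\delta n/\log^3n$.*

*In either part, unless P = NP, no polynomial-time algorithm finds, on every yes-instance, a cluster graph that violates the no-condition.*

*Proof.* See Appendix D. ∎

The idea is that a cluster graph with small error must nearly solve a system of equations in a free group. We write each triangle boundary of $Z$ as a product of loops, one for each local assignment to a Boolean formula. Loops of conflicting assignments are required to commute.

A satisfying assignment solves these equations with no two conflicting loops both nontrivial, and this leads to small clusters. If the formula is far from satisfiable, there are two possibilities. Either most triangle boundaries are trivial, and Lemma 3 forces a large cluster, or many nontrivial loops are linked by conflicts, and (∗∗) forces one.

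## V. Discussion

### A. Choosing the maximum cluster size $k$

Consider the least $k$ at which some cluster graph has error at most 1. By Theorem 2, it is NP-hard to approximate this value within a factor $cn$, for some $c>0$. This is optimal up to the constant, since a single cluster holding all nodes is exact and has size below $4n$. The exact likelihood can itself be computed in polynomial time, so the hardness comes entirely from designing the approximation.

Theorem 1 bears on the interpretation of plots of error against $k$, such as those in [1]. A large error over a wide range of $k$ can be caused by join-graph structuring alone, even when $k=3$ would suffice for the network.

These are worst-case statements, and the constants from the overlap theorem are poor. They limit the guarantees that a general construction can offer. They do not contradict the good performance reported in [1] on three empirical networks.

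### B. Consequences for estimation

By [1, Thm. 1], the error does not move the estimates of the root state or of a homogeneous variance rate. It does affect other inferences.

Suppose that the pendant variance $1/\tau$ is also estimated, as it would be for measurement error. The set of lost walks does not depend on $\tau$. Each lost walk visits an anchored node, so $-\partial\log r(w)/\partial\log\tau$ lies in $[1/3,|w|]$. By (3),
$$
\frac{\operatorname{err}(\mathcal U)}3\le\frac{\partial(\mathrm{FE}-\mathrm{LL})}{\partial\log\tau}\le\frac\Lambda2 .
$$
Likewise, Appendix A shows that the beliefs underestimate the posterior variances of the path nodes by a total of $\sum_{w\text{ lost}}r(w)/D_{w_0}$. This lies between $2\operatorname{err}(\mathcal U)/(3\tau)$ and $\Lambda$.

Our proofs bound $\Lambda$ from above and the error from below. After adjusting constants, the same gaps therefore hold for this derivative and for the variances of ancestral states.

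### C. Future work

Three questions remain open.

1. Does Theorem 2(1) hold with $k_0=3$?
2. Is there an efficient construction with an accuracy guarantee for networks whose moral graph is planar? Our lower bounds rely on expansion.
3. Is it also hard to find a cluster graph that calibrates in few iterations? We have only considered accuracy once calibration is reached.

## Appendix A. The factored energy and lost walks

We prove Proposition 1. For use in the last step, multiply the factor of each path node $v$ by $\exp(-\lambda x_v^2/2)$, where $\lambda\ge0$. This adds $\lambda$ to each $D_v$ and only decreases the entries of $R$. In this appendix, $D$, $R$ and $r$ refer to the modified model. Let $K$ be its posterior precision matrix on the unobserved nodes.

### 1. The covering model

Consider a hybrid $h$ with parents $u,v$. For $b>0$,
$$
\min_{x_h}\Big[\,2\Big(x_h-\frac{x_u+x_v}2\Big)^2+b\,x_h^2\Big]=\frac b{2(2+b)}(x_u+x_v)^2.\tag{4}
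$$
The leaf below $h$ gives $b=1$, so the coefficient is $1/6$. The two parents descend from different backbones. After we eliminate the hybrids and change the signs of the path variables on one side, $K$ becomes $D(I-R)$.

Let $\widetilde{\mathcal U}$ be the universal covering tree of $\mathcal U$. The preimage of each tree $T_v$ is a disjoint union of copies of $T_v$. Give each copy its own variable, and lift each factor to every lift of its cluster. Then $\widetilde{\mathcal U}$ is a clique tree for an infinite model, whose precision matrix we denote by $\widetilde K$.

Each copy of $v$ belongs to exactly one lift of each factor involving $v$. The same elimination therefore turns $\widetilde K$ into $D(I-\widetilde R)$, where $\widetilde R$ is the lift of $R$ to a covering graph of $H$. Lifting a walk $w$ to this graph amounts to lifting $f(w)$ to $\widetilde{\mathcal U}$. So a closed walk lifts to a closed walk exactly when it is not lost.

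Since $\|\widetilde R^2\|_\infty\le7/9$, the only bounded solution of $\widetilde Kx=0$ is zero.

### 2. Existence and convergence

Let $\mathcal T$ be a finite subtree of $\widetilde{\mathcal U}$. Let $p_{\mathcal T}$ be the product of the factors in $\mathcal T$ and of $\exp(-\|x_{\mathcal S}\|^2/2)$ over the sepsets $\mathcal S$ of the edges leaving $\mathcal T$. A variable of $p_{\mathcal T}$ either has all its factors present or gains a diagonal term of at least 1.

Eliminate the hybrids by (4), now with $b\ge1$, and change signs as before. The resulting quadratic form is
$$
\sum_{uv} c'_{uv}(x_u-x_v)^2+\sum_v a'_vx_v^2,
$$
with nonnegative coefficients and $\sum_uc'_{uv}\le3$. Every copy of an anchored node has $a'_v\ge1$. Any variable with $a'_v<1$ has all its factors present, so it is joined to such a copy by an edge of weight 1. The corresponding matrix $R'$ therefore satisfies $\|R'^2\|_\infty\le11/12$.

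Hence $p_{\mathcal T}$ is normalizable, and its means and covariances are given by Neumann series that converge geometrically, uniformly in $\mathcal T$. As $\mathcal T$ increases to $\widetilde{\mathcal U}$, each term of these series is eventually constant. The finite-dimensional marginals thus converge to those of one Gaussian field. This field does not depend on the sequence of subtrees, so it is invariant under deck transformations. Its marginals are nondegenerate, because the precision matrices of the $p_{\mathcal T}$ are uniformly bounded.

Unrolling the synchronous updates expresses each belief as a marginal of $p_{\mathcal T}$, where $\mathcal T$ is a ball around a lift of the cluster or edge. The radius grows with the number of rounds. The beliefs therefore converge to marginally consistent Gaussian densities. The limit has the form (1), since that is an affine condition on the quadratic and linear coefficients.

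### 3. Uniqueness

Take any calibration and lift it to $\widetilde{\mathcal U}$. On each finite subtree $\mathcal T$, the ratio $\prod\beta_i/\prod\beta_{ij}$ is a Gaussian density with the beliefs as marginals. These densities are consistent as $\mathcal T$ grows. They define a covariance matrix $\Gamma$, whose entries are bounded because only finitely many variances occur.

By (1), the density on $\mathcal T$ is proportional to the product of the factors in $\mathcal T$ and the messages entering $\mathcal T$. If $\mathcal T$ contains the whole subtree of a variable, that variable's row of the precision matrix is its row of $\widetilde K$. Thus $\widetilde K\Gamma=I$, and this determines the bounded matrix $\Gamma$. On the path variables, after the sign change,
$$
\Gamma=\sum_{j\ge0}\widetilde R^{\,j}D^{-1}.\tag{5}
$$
In the original signs, each hybrid variable is one third of the sum of its parents, plus independent noise of variance $1/3$.

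The means of the beliefs agree along each $T_v$, so they form a single vector $\bar x$. The gradient of $\log(\prod\beta_i/\prod\beta_{ij})$, with the products now taken over $\mathcal U$, vanishes at $\bar x$. By (1) this ratio is proportional to the posterior density. So $\bar x$ is the exact posterior mean, and the calibration is unique.

### 4. Comparing the log-likelihood and the factored energy

Let $J_i$ and $J_{ij}$ be the precisions of the beliefs, with inverses $\Gamma_i$ and $\Gamma_{ij}$. Let $K_i$ be the precision of $\psi_i$. By (1) and marginal consistency, the contributions of the messages cancel in
$$
\sum_i\operatorname{tr}(J_i\Gamma_i)-\sum_{ij}\operatorname{tr}(J_{ij}\Gamma_{ij})=\sum_i\operatorname{tr}(K_i\Gamma_i).\tag{6}
$$
Each node lies in one more cluster than sepset, so the left side equals the number $\nu$ of unobserved nodes. Writing $p=\prod_i\psi_i$ and $B=\sum_i\log\det J_i-\sum_{ij}\log\det J_{ij}$, we obtain
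$$
\mathrm{FE}=\log p(\bar x)+\frac\nu2\log2\pi-\frac B2,\qquad
\mathrm{LL}=\log p(\bar x)+\frac\nu2\log2\pi-\frac12\log\det K .
$$
It remains to compute $B-\log\det K$.

By (5), the belief precisions are differentiable in $\lambda$. Their derivatives satisfy the linear relations imposed by (1), with $dK_i/d\lambda$ in place of $K_i$. The cancellation in (6) then gives $dB/d\lambda=\sum_v\Gamma_{\tilde v\tilde v}$, where $v$ ranges over path nodes and $\tilde v$ is any copy of $v$. Also $d\log\det K/d\lambda=\sum_v(K^{-1})_{vv}$.

Now $(K^{-1})_{vv}$ is the sum of $r(w)/D_v$ over all closed walks at $v$. By (5), $\Gamma_{\tilde v\tilde v}$ is the same sum over the walks that are not lost. The set of lost walks is closed under rotation, so
$$
\frac d{d\lambda}(B-\log\det K)=-\sum_{w\text{ lost}}\frac{r(w)}{D_{w_0}}=\frac d{d\lambda}\sum_{w\text{ lost}}\frac{r(w)}{|w|}.
$$
These series converge uniformly in $\lambda$ by (2).

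Finally, rescale the path variables by $\sqrt\lambda$ and the hybrid variables by $\sqrt3$. This leaves $B-\log\det K$ unchanged. As $\lambda\to\infty$, each rescaled $\Gamma_i$, $\Gamma_{ij}$ and $K^{-1}$ tends to an identity matrix. So $B-\log\det K$ tends to zero, as does the sum over lost walks. The two are therefore equal at $\lambda=0$, which proves (3). ∎

## Appendix B. Walks, blocks and overlap

### 1. Proof of Lemma 1

A lost walk contains a cycle, so it visits at least three nodes. The unanchored nodes induce components of size at most two in $H$, and each anchored node has at most two neighbors. Hence at least one fifth of the distinct nodes of a lost walk are anchored. Under the hypothesis of part 1, a lost walk therefore takes at least $j=\lceil g/5\rceil$ steps out of anchored nodes.

View $R$ as the kernel of a Markov chain that can be killed. The chain survives each step out of an anchored node with probability at most $\theta$. So the walks from a given node that end with their $j$th such step have total weight at most $\theta^j$. The continuations of any one of them have total weight at most $\sum_{i\ge0}\|R^i\|_\infty\le9$. There are at most $2n$ starting nodes, which proves part 1.

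For part 2, distinct 4-cycles of $G$ give distinct cycles of $H_0$, each of length at most $8\Delta$. A lost cycle $w$ occurs in (3) with $|w|$ starting points and two orientations. It therefore contributes $r(w)$, which is at least $\theta^{80\Delta}$ by (2). ∎

### 2. Proof of Lemma 2

Make the root and each path node outside $H_0$ a singleton block. Let $Q$ be the simple graph in which two blocks are adjacent if an edge of $H$, or an edge out of the root, joins them. Build a cluster graph as follows.

- Each block is a cluster.
- Each edge $BB'$ of $Q$ gives a cluster $B\cup B'$, joined to $B$ and $B'$ by the sepsets $B$ and $B'$.
- The factor of a path node is assigned to the smallest of these clusters that contains its scope.
- The factor of a hybrid $h$ with parents $u,v$ is assigned to a new cluster $\{h,u,v\}$. This cluster is attached, by the sepset $\{u,v\}$, to the smallest cluster above that contains $u$ and $v$.
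- The factor of a leaf is assigned to a new cluster holding the leaf and its parent. This cluster is attached, by the sepset holding the parent, to the parent's block or hybrid cluster.

This satisfies Definition 2.1 with $k\le\max(3,2b)$. Collapsing the attached clusters leaves a subdivision of $Q$, and $f$ becomes homotopic to the quotient map $H\to Q$.

Consider a closed walk with at most $g\le L$ distinct nodes. If it avoids $H_0$, it lies in a forest and is not lost. If it meets $H_0$, it cannot reach a backbone. It then covers a connected subgraph of $H_0$ with some pendant paths. Its image in $Q$ is a tree, so again it is not lost. ∎

### 3. Proof of Lemma 3

If $F(\partial t)$ is trivial, it lifts to a loop in the universal covering tree. The image of this loop is a subtree, and so is contractible. We can therefore extend $F$ over $t$ with image contained in $F(\partial t)$.

Draw the target graph in the plane so that each point of the plane has at most two preimages. Compose $F$ with this drawing, and extend continuously over the remaining triangles in any way. By the overlap theorem, some point of the plane is covered by $\omega M$ triangles. At least $\omega M/2$ of these have $F(\partial t)$ trivial. One of the preimages of the point lies on $F(\partial t)$ for at least half of them. ∎

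## Appendix C. Thin cluster graphs

We prove Theorem 1. Take $Z$ from the overlap theorem, and let $L$ be even. Let $A$ be $Z^{(1)}$ with each edge subdivided into $L$ edges. Then $A$ is bipartite, with bounded degree and girth at least $3L$.

Let $G$ be the Cartesian product of $A$ with the path on $\{0,\dots,s\}$. Use the same proper edge coloring, with a bounded number of colors, in each layer $A\times\{j\}$. Color the edges between layers $j$ and $j+1$ with one of two further colors, according to the parity of $j$. The network $N(G,L,1)$ has unit edge lengths, $\theta=2/3$ and $n=\Theta(sML^2)$.

### 1. An accurate cluster graph with $k=s+2$

Let $A'$ be the graph obtained from $A$ by expanding its vertices into combs. The nodes of $H_0$ can be written $u_j$, with $u$ a node of $A'$ and $0\le j\le s$. Each edge of $H_0$ has the form $u_ju_{j+1}$, or the form $u_ju'_j$ with $uu'$ an edge of $A'$.

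Take the blocks $B_u=\{u_0,\dots,u_s\}$. Their quotient graph is $A'$, whose girth exceeds $L$. So Lemma 2 applies with $g=L$.

In that construction, only the clusters $B_u\cup B_{u'}$ have more than $s+2$ nodes. Replace each of them by the path of clusters
$$
\{u'_0,\dots,u'_j\}\cup\{u_j,\dots,u_s\},\qquad j=0,\dots,s,
$$
running from $B_u$ to $B_{u'}$, with consecutive intersections as sepsets. Use the $j$th cluster for the factor or hybrid that couples $u_j$ and $u'_j$. The result is a cluster graph with $k=s+2$. We have only subdivided $Q$ further, so the lost walks are unchanged. By Lemma 1, the error is at most $9n(2/3)^{L/5}$.

### 2. The lower bound

Let $\mathcal U$ be $s$-thin, and suppose that fewer than $\omega M/(2d_0)$ of the 4-cycles of $G$ are lost. Each 4-cycle lies over one edge of $Z$, which belongs to at most $d_0$ triangles. So all but at most $\omega M/2$ triangles have no lost 4-cycle over their boundary.

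For such a triangle $t$, the $s+1$ disjoint cycles $\partial t\times\{j\}$ have freely homotopic images under $F$. If these images were nontrivial, they would share a core by (∗∗). By (∗), every sepset on this core would have size at least $s+1$. The core contains a cycle, which contradicts thinness. So the images are trivial.

Lemma 3, applied to layer 0, and (∗) now give $k\ge\omega M/(4d_0)$. By Lemma 1, every $s$-thin cluster graph with smaller $k$ has error at least $(2/3)^{80\Delta}\,\omega M/(2d_0)$.

Finally, take $L$ to be an even integer close to a sufficiently large constant multiple of $\log M$. For large $M$, the upper bound is then at most $n^{-a}$, and $M=\Theta(n/\log^2n)$. ∎

## Appendix D. Hardness of choosing a cluster graph

We prove Theorem 2. We reduce from the following problem, which is NP-hard for some constant $\varepsilon_0>0$ [21, Prop. 2.1.2]. The input is a 3-CNF formula in which each variable occurs in five clauses. Either the formula is satisfiable, or every assignment violates at least a fraction $\varepsilon_0$ of its clauses. The task is to decide which.

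### 1. Labels and conflicts

Let the formula have $m_0$ clauses. Construct $Z$ with $M\ge m_0$ triangles, where $M$ is larger than any constant required below. Take $\lfloor M/m_0\rfloor$ disjoint copies of the formula, and add clauses on fresh variables to reach exactly $M$ clauses. In the unsatisfiable case, every assignment now violates at least $\varepsilon_0M/2$ clauses. Put $\eta=\omega/6$.

For a fixed even $d\ge4$ and all large $M$, one can construct in polynomial time a $d$-regular graph on $M$ vertices whose nontrivial eigenvalues have absolute value at most $3\sqrt d$ [22]. Identify its vertices both with the triangles and with the clauses. A triangle *sees* the $d$ clauses adjacent to it.

By the expander mixing lemma, two vertex sets with no edge between them have sizes whose product is at most $9M^2/d$. We can therefore fix $d$ so that any $\eta M/3$ triangles together see all but fewer than $\varepsilon_0M/4$ clauses.

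A *label* of a triangle is an assignment to the variables of the clauses it sees that satisfies all these clauses. Labels of different triangles are regarded as distinct, and they *conflict* if they disagree on a variable. Each triangle has a bounded number of labels and conflicts. This is the conflict graph of [23], amplified by an expander in the spirit of [24].

**Lemma 4.** *Suppose that the formula is unsatisfiable. Choose one label for each triangle in a set $S$ with $|S|\ge\eta M$. Then the graph of conflicts among the chosen labels has a component of size greater than $|S|/3$.*

*Proof.* Otherwise the components can be grouped into two parts, each of size at least $|S|/3$, with no conflict between the parts. A variable that is assigned in both parts then receives the same value from every chosen label that assigns it. These values satisfy all clauses seen from both parts. Fewer than $\varepsilon_0M/2$ clauses remain, a contradiction. ∎

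### 2. The graph $G$

For each triangle $t$, choose a corner $o_t$ and regard $\partial t$ as a closed walk based at $o_t$. Form a multigraph $W$ by adding to $Z^{(1)}$:

- a loop $z_\alpha$ at $o_t$, for each label $\alpha$ of $t$;
- an edge $e_{\alpha\alpha'}$ from $o_t$ to $o_{t'}$, for each pair of conflicting labels $\alpha$ of $t$ and $\alpha'$ of $t'$.

The *relators* are the following closed walks in $W$, one for each triangle and one for each conflict:
$$
\rho_t=(\partial t)^{-1}\prod_{\alpha\text{ a label of }t}z_\alpha,\qquad
\rho_{\alpha\alpha'}=\big[\,z_\alpha,\ e_{\alpha\alpha'}\,z_{\alpha'}\,e_{\alpha\alpha'}^{-1}\big].
$$
The product is taken in any fixed order, and $[x,y]=xyx^{-1}y^{-1}$. The relators do not backtrack, and their lengths are bounded and at least 3.

Let $L$ be a positive multiple of 4. Subdivide each edge of $W$ into $L$ edges. For each relator, of length $\ell$ in $W$, take a square grid of side $\ell L/4$ and glue its boundary along the subdivided relator. Let $G$ be the resulting graph.

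The graph $G$ is simple and bipartite, and it has bounded degree and $\Theta(ML^2)$ vertices. Each unit square of a grid is a 4-cycle of $G$ containing an interior vertex of that grid, so different grids have different squares. Color the edges greedily, so that $\Delta$ is bounded by an absolute constant. The network $N(G,L,\tau)$ then has $n=\Theta(ML^3)$ leaves.

### 3. Satisfiable formulas

**Lemma 5.** *If the formula is satisfiable, then some cluster graph has $k=O(L^2)$ and error at most $9n\theta^{L/90}$.*

*Proof.* A satisfying assignment selects one label for each triangle, and no two selected labels conflict. Let $W_0$ be $W$ without the loops $z_\alpha$, viewed as a metric graph with unit edges.

Define $\pi:W\to W_0$ to be the identity on $W_0$. Let it send the selected loop of each triangle $t$ once around $\partial t$ at constant speed, and collapse every other loop $z_\alpha$ to its base point. Then $\pi(\rho_t)$ is trivial. So is $\pi(\rho_{\alpha\alpha'})$, because at least one of its two loops is collapsed.

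We extend $\pi$ to the vertices of each grid. The map on the grid's boundary lifts to the universal cover of $W_0$, where its image is a finite metric tree. Consecutive boundary vertices have images at distance at most $3/L$. Distance along the boundary of a square grid is at most twice the distance in the grid. So the lifted map is $(6/L)$-Lipschitz for the grid metric.

Now apply the standard extension argument for maps into trees, adding interior vertices one at a time. The image of a new vertex $x$ must lie in the ball of radius $6\operatorname{dist}(x,y)/L$ about the image of each earlier vertex $y$. These balls meet pairwise by the triangle inequality. They are subtrees of a tree, so they have a common point, which we take as the image of $x$.

Projecting to $W_0$ gives a map $\pi:V(G)\to W_0$. Adjacent vertices have images at distance at most $6/L$, and each grid maps into the image of its own boundary.

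Cut $W_0$ into *pieces*: the closed balls of radius $1/3$ about its vertices, and the open middle thirds of its edges. For each piece that meets $\pi(V(G))$, form a block from the combs of all vertices mapped into it. The relators have bounded length and $W$ has bounded degree. So each piece meets the images of a bounded number of grids and edges of $W$, and the blocks have size $O(L^2)$.

Among any three pieces, two are of the same kind, and these two are at distance at least $1/3$. A connected subgraph of $H_0$ with at most $L/18$ nodes gives a set of diameter less than $1/3$ in $W_0$. It therefore meets at most two blocks, and its image in the quotient is a vertex or an edge. Lemmas 2 and 1, with $g=L/18$, complete the proof. ∎

### 4. Unsatisfiable formulas

**Lemma 6.** *If the formula is unsatisfiable, then every cluster graph with $k<\omega M/(18d_0)$ loses at least $\eta M$ of the 4-cycles of $G$.*

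*Proof.* Suppose that fewer than $\eta M$ are lost. A relator whose grid has no lost square has trivial image under $F$. So fewer than $\eta M$ relators have nontrivial image. Discard the one or two triangles that index each of these relators, at most $2\eta M$ triangles in all. Let $S$ be the set of remaining triangles $t$ for which $F(\partial t)$ is nontrivial.

Suppose first that $|S|<\eta M$. Then $F(\partial t)$ is trivial for all but at most $3\eta M=\omega M/2$ triangles. Lemma 3 and (∗) give $k\ge\omega M/(4d_0)$.

Suppose instead that $|S|\ge\eta M$. For $t\in S$, the walk $F(\rho_t)$ is trivial and $F(\partial t)$ is not. So we can choose a label $\alpha$ of $t$ with $F(z_\alpha)$ nontrivial.

If two chosen labels $\alpha,\alpha'$ conflict, then $F(\rho_{\alpha\alpha'})$ is trivial, because neither triangle was discarded. Thus $F(z_\alpha)$ commutes with a walk that is freely homotopic to $F(z_{\alpha'})$. By (∗∗), the two have the same core.

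Lemma 4 now yields more than $\eta M/3$ chosen loops whose images share a core. Each vertex of $G$ lies on at most $d_0$ chosen loops. So (∗) gives $k\ge\eta M/(3d_0)=\omega M/(18d_0)$. ∎

By Lemma 1, every cluster graph covered by Lemma 6 has
$$
\operatorname{err}(\mathcal U)\ge\eta M\theta^{80\Delta}.\tag{7}
$$

### 5. Choosing the parameters

For part 1 of Theorem 2, fix a positive rational $\varepsilon'\le\varepsilon/(160\Delta)$ and set $\tau=\lceil M^{\varepsilon'}\rceil$. Take a constant $L$ with $\varepsilon'L/90>2+1/\varepsilon$. Then $n=\Theta(M)$ and $\theta=\Theta(M^{-\varepsilon'})$.

For large $M$, all edge lengths lie in $[n^{-\varepsilon},1]$. In the satisfiable case, Lemma 5 gives bounded $k$ and error at most $n^{-1/\varepsilon}$. In the unsatisfiable case, Lemma 6 covers all $k\le\delta n$ for a suitable constant $\delta>0$. The right side of (7) is $\Omega(M^{1-\varepsilon/2})$, which exceeds $n^{1-\varepsilon}$.

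For part 2, set $\tau=1$ and take $L$ close to a sufficiently large constant multiple of $\log M$. Then $M=\Theta(n/\log^3n)$. Lemma 5 gives $k=O(\log^2n)$ and error at most $n^{-a}$. Lemma 6 and (7) give the no-condition for a small enough $\delta$.

Both reductions run in polynomial time, which proves the two hardness statements.

For the last assertion, consider a cluster graph that violates the no-condition. It has $k<\omega M/(18d_0)$, and its error is smaller than the right side of (7). By Lemma 1, it loses fewer than $\eta M$ of the 4-cycles of $G$. By Lemma 6, it certifies that the formula is satisfiable.

This certificate can be checked in polynomial time: verify Definition 2.1 and the bound on $k$, then count the lost 4-cycles by canceling backtracks in their images. A polynomial-time algorithm that found such a cluster graph on every yes-instance would therefore decide the NP-hard problem we started from. ∎
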